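# Neural Approximation of Optimal Closed-Loop Controls: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gnecco and Sanguineti stated that, for smooth bilinear stochastic control problems with convex costs, sigmoidal networks with $n$ units approximate the optimal closed-loop controls with error and loss in performance of order $n^{-1/2}$. Both assertions are shown to be false under the printed hypotheses. They become true after adding a quadratic growth condition, which the original argument derives through an erroneous Hessian formula. A short, self-contained proof of the corrected theorem is given, with the same degree of smoothness and the same networks. It needs no Schur complements, no comparison of trajectories, and no prior theorem on network approximation. It also improves the loss to order $n^{-1}$ and produces controls that satisfy the constraints.

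**Keywords:** stochastic optimal control, bilinear systems, quadratic growth, sigmoidal networks, stratified sampling.

## 1 Introduction

In a sequential decision problem with a continuous state, the unknowns are functions of the state. Tabulating them is impractical in high dimension, so they are often replaced by neural networks. One then wants to know how many units are needed, and how much the replacement increases the expected cost.

Gnecco and Sanguineti [10] addressed these questions for finite-horizon problems with bilinear dynamics, following earlier work on a different model [8, 9]. Their main result [10, Theorems 4.2 and 4.3] bounds the uniform error and the loss in performance by $O(n^{-1/2})$, provided that the data have about $d/2+3$ derivatives. Here $d$ is the dimension of the state and $n$ is the number of units.

**We do not prove that result as printed, because it is false.** Theorem 4.3 below gives a two-stage problem that satisfies all the hypotheses of [10] and violates both bounds, for every sigmoidal function. We prove the full conclusions, with a better bound on the loss, under one further hypothesis: the function minimized in the Dynamic Programming equation grows quadratically near the optimal control. In [10] this property is asserted to follow from the other hypotheses. It does follow whenever the optimal cost-to-go functions are convex, so our theorem covers every instance in which the intermediate claim [10, Theorem 3.2] is true.

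The only earlier argument that we know for this result is the one in [10]. Each of its three steps is replaced by a more elementary one.

- **Smoothness.** We keep the implicit function and envelope argument of [8, 10], but never compute the Hessian of the cost-to-go function. Where convexity is wanted, a midpoint inequality replaces the block matrices and the eigenvalue bound for Schur complements.
- **Loss in performance.** The comparison of two trajectories in [10], also used recently for random-feature controls [11], is replaced by a one-line recursion. This is the performance difference identity of reinforcement learning; see [14].
- **Approximation.** The argument in [10] quotes a Sobolev extension theorem, an embedding into Barron's class [2], and Barron's uniform approximation theorem [1]. We obtain the required estimate directly from Parseval's identity and Hoeffding's inequality. This also avoids the passage from step functions to general sigmoids in [1], where a gap was reported in [5, Section 2].

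The ideas behind the third step are known. Sampling from a Fourier representation is due to Barron [1, 2], following Maurey. Stratified sampling was applied to networks by Makovoz [17] and by Klusowski and Barron [15], and is familiar in discrepancy theory [3]. Our counterexamples prescribe the optimal control in advance, in the spirit of Boldrin and Montrucchio [4].

Section 2 sets up the problem. Section 3 gives the hypotheses, the smoothness result, and the bound on the loss. Section 4 proves the main theorem and states the counterexamples, and Section 5 discusses the scope of the results. The remaining proofs are in the Appendix. The proof of the main theorem consists only of the proofs of Theorems 3.1, 4.1, and 4.2.

## 2 The stochastic optimal control model

The state evolves according to

$$x_{t+1}=f_t(x_t,u_t,\xi_t),\qquad t=0,\dots,N-1,$$

where $x_t\in X_t\subset\mathbb R^d$, $u_t\in U_t\subset\mathbb R^m$, the random vectors $\xi_t\in\Xi_t\subset\mathbb R^r$ are independent, and $X_{t+1}=f_t(X_t\times U_t\times\Xi_t)$. A closed-loop control function is *admissible* if it is a Borel map $\tilde g_t:X_t\to U_t$. The cost-to-go functions of a sequence of such maps are $\tilde J_N=h_N$ and

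$$\tilde J_t(x)=\mathbb E\big\{h_t(x,\tilde g_t(x),\xi_t)+\tilde J_{t+1}(f_t(x,\tilde g_t(x),\xi_t))\big\}.\tag{1}$$

**Problem SOCP.** *Choose admissible functions $g_0^\circ,\dots,g_{N-1}^\circ$ that make the cost-to-go minimal at every stage and state.*

The optimal cost-to-go functions satisfy $J_N^\circ=h_N$ and the Dynamic Programming equation

$$\begin{aligned}H_t(x,u)&:=\mathbb E\big\{h_t(x,u,\xi_t)+J_{t+1}^\circ(f_t(x,u,\xi_t))\big\},\\ J_t^\circ(x)&=\min_{u\in U_t}H_t(x,u)=H_t(x,g_t^\circ(x)).\end{aligned}\tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm and $\|F\|_{\sup(X)}=\sup_{x\in X}\|F(x)\|$. A function on a compact set is of class $\mathcal C^s$ if it is the restriction of a $\mathcal C^s$ function on the whole space. By a partition of unity, it suffices to have such an extension near each point. On convex sets with nonempty interior, such as $X_t$ and $X_t\times U_t$ below, this is equivalent to continuity of the derivatives up to the boundary [18].

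## 3 Smoothness and accuracy of suboptimal solutions

The first assumption is [10, Assumption 3.1], with its items regrouped.

**Assumption 3.1** *For some integer $s\ge2$, the following hold at every stage.*

*(i) The sets $X_t,U_t,\Xi_t$ are compact with nonempty interior, $X_t$ and $U_t$ are convex, and $\xi_t$ has a density in $\mathcal C^s(\Xi_t)$.*

*(ii) The functions $f_t$, $h_t$, and $h_N$ are of class $\mathcal C^s$.*

*(iii) Each $h_t(\cdot,\cdot,\xi)$ is convex, $\nabla^2_{uu}h_t\succeq\alpha_tI$, and $\nabla^2h_N\succeq\alpha_NI$, where $\alpha_0,\dots,\alpha_N>0$.*

*(iv) There are continuous optimal control functions $g_t^\circ$ that map $\operatorname{int}(X_t)$ into $\operatorname{int}(U_t)$.*

*(v) One has $f_t(x,u,\xi)=A_t(x,\xi)u+b_t(x,\xi)$, with $A_t$ and $b_t$ affine in $x$.*

The further requirement in [10] that $A_t^TA_t\succeq\eta_tI$ for some $\eta_t\ge0$ always holds with $\eta_t=0$. The hypothesis that we add is the following.

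**Assumption 3.2** *There is $\mu>0$ such that, for all $t$, all $x\in X_t$, and all $u\in U_t$ with $\|u-g_t^\circ(x)\|\le\mu$,*

$$H_t(x,u)-J_t^\circ(x)\ge\mu\|u-g_t^\circ(x)\|^2.\tag{3}$$

A stronger, global form of (3) appears in [10, (44) and (47)] as a claimed consequence of Assumption 3.1. The next theorem contains everything that we need about the control problem.

**Theorem 3.1** *Under Assumptions 3.1 and 3.2, $J_t^\circ\in\mathcal C^s(X_t)$ and $g_t^\circ\in\mathcal C^{s-1}(X_t)$ for every $t$. Moreover, there is $K$ such that all admissible control functions satisfy*

$$0\le\tilde J_t(x)-J_t^\circ(x)\le K\sum_{k=t}^{N-1}\|\tilde g_k-g_k^\circ\|^2_{\sup(X_k)},\qquad x\in X_t.\tag{4}$$

Assumption 3.2 can often be checked from the data. Let $L_{h_t}$ and $L_{f_t}$ be Lipschitz constants of $h_t$ and $f_t$. Put $\Lambda_N=L_{h_N}$ and $\Lambda_t=L_{h_t}+L_{f_t}\Lambda_{t+1}$. Let $\beta_t$ be a Lipschitz constant of $A_t(\cdot,\xi)$ in the operator norm, valid for all $\xi$.

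**Theorem 3.2** *Under Assumption 3.1, either of the following conditions implies Assumption 3.2.*

*(a) The functions $J_1^\circ,\dots,J_{N-1}^\circ$ are convex.*

*(b) For $1\le t\le N-1$ and every $\xi$, the function $h_t(x,u,\xi)-\frac12\beta_t\Lambda_{t+1}(\|x\|^2+\|u\|^2)$ is convex in $(x,u)$.*

*In particular, Assumption 3.1 alone suffices if $N=1$, or if the matrices $A_t$ do not depend on the state.*

Condition (b) covers jointly strongly convex costs with sufficiently small bilinear terms. Without some such restriction, the optimal control can be an arbitrary continuous function.

**Theorem 3.3** *Let $X_0=[-1,1]^d$ and $U_0=[-\frac12,\frac12]$, and let $g:X_0\to\operatorname{int}(U_0)$ be continuous. Let $\varphi\ge0$ be a $\mathcal C^\infty$ function whose zero set in $X_0\times U_0$ is the graph of $g$. Then there is a problem with $N=2$ and $m=1$, satisfying Assumption 3.1 for every $s$, in which $g_0^\circ=g$ and $g_1^\circ$ is smooth. Both optimal control functions are unique. For some $\kappa>0$, all admissible control functions satisfy*

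$$\tilde J_0(x)-J_0^\circ(x)\ge\kappa\,\varphi(x,\tilde g_0(x)).\tag{5}$$

Such a $\varphi$ exists for every $g$, since any closed subset of Euclidean space is the zero set of a nonnegative smooth function.

## 4 Suboptimal solutions by sigmoidal networks

**Definition 4.1** *A bounded Borel function $\sigma:\mathbb R\to\mathbb R$ is* sigmoidal *if its limits at $-\infty$ and $+\infty$ are $0$ and $1$. For a fixed such $\sigma$, a* network with $n$ units *is a function*

$$x\mapsto c_0+\sum_{i=1}^nc_i\,\sigma(\langle a_i,x\rangle+b_i),\qquad a_i\in\mathbb R^d,\quad b_i,c_i\in\mathbb R.$$

We begin with the approximation estimate. The idea is to write a smooth function as an integral of step functions over $[0,1)$, and to sample once in each of $n$ equal cells. At a given point, most cells contribute no randomness, so a union bound gives uniform accuracy. We use Hoeffding's inequality [12]: a sum of $\ell$ independent $[0,1]$-valued random variables deviates from its mean by more than $v>0$ with probability at most $2e^{-2v^2/\ell}$.

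**Theorem 4.1** *Let $X\subset\mathbb R^d$ be compact and $F\in\mathcal C^{\lfloor d/2\rfloor+2}(X)$. There is $C$ such that, for every $n\ge1$, some network $R$ with $n$ units satisfies $\|F-R\|_{\sup(X)}\le C/\sqrt n$.*

**Proof.** *Step 1: increasing pieces.* After a translation and a dilation, $X$ lies in the ball of radius $1/2$ about the origin. Using a cutoff, extend $F$ to a $2\pi$-periodic function of the same class. Write its Fourier series as

$$c_0+\sum_{k\ge1}c_k\cos(\langle a_k,x\rangle+\theta_k),\qquad c_k\ge0\ \text{ for }k\ge1,$$

where the $a_k$ are distinct nonzero integer vectors, ordered by length. Then $k\le(3\|a_k\|)^d$. Put $w_k=2c_k\|a_k\|$. Since $2(\lfloor d/2\rfloor+2)\ge d+3$, Parseval's identity gives $\sum_kw_k^2\,k^{1+1/d}<\infty$. By the Cauchy–Schwarz inequality,

$$\sum_{k>M}w_k=O(M^{-1/(2d)}).\tag{6}$$

In particular, the series converges uniformly to $F$. Set $a_0=-\sum_{k\ge1}c_ka_k$, $w_0=\|a_0\|$, and

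$$F_0(x)=\langle a_0,x\rangle,\qquad F_k(x)=c_k\big(\langle a_k,x\rangle+\cos(\langle a_k,x\rangle+\theta_k)\big)\quad(k\ge1).$$

Each $F_k$ is $w_k$-Lipschitz. If $w_k>0$, it is an increasing bijection of $\mathbb R$ applied to $\langle a_k,x\rangle$. Subtract from each $F_k$ its minimum on $X$. We may add a constant to $F$ and rescale it, and constant functions need no approximation. So we may assume that

$$F=\sum_{k\ge0}F_k,\qquad 0\le F_k\le w_k\ \text{ on }X,\qquad\sum_{k\ge0}w_k=1.$$

Thus $F$ is $1$-Lipschitz.

*Step 2: sampling.* Divide $[0,1)$ into consecutive intervals $I_k=[l_k,l_k+w_k)$, $k\ge0$. For $\tau\in I_k$, define the $1$-Lipschitz function

$$\rho_\tau(x)=\frac{F_k(x)-(\tau-l_k)}{w_k}.$$

For $x\in X$ and $z\in\mathbb R$, let $E(x,z)=\{\tau:\rho_\tau(x)\ge z\}$. This set meets $I_k$ in an interval whose length differs from $F_k(x)$ by at most $|z|w_k$. Its measure therefore differs from $F(x)$ by at most $|z|$.

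Choose $\tau_i$ uniformly in the cell $[\frac{i-1}n,\frac in)$, independently for $i=1,\dots,n$, and put

$$S(x,z)=\frac1n\sum_{i=1}^n\mathbf 1\{\tau_i\in E(x,z)\}.$$

The mean of $S(x,z)$ is the measure of $E(x,z)$. Let $M=\lceil\sqrt n\rceil$. The $i$-th summand is deterministic unless its cell meets $[l_{M+1},1)$ or contains an endpoint of one of the intervals $E(x,z)\cap I_k$ with $k\le M$. By (6), only $O(n^{1-1/(4d)})$ summands are random. With $\delta=n^{-1/2}$, Hoeffding's inequality gives

$$\mathbb P\big\{|S(x,z)-F(x)|>|z|+\delta\big\}\le2\exp(-c\,n^{1/(4d)}),$$

where $c>0$ does not depend on $x,z,n$. Take a $\delta$-net $G\subset X$ with $O(n^{d/2})$ points. For all large $n$, a union bound yields $\tau_1,\dots,\tau_n$ such that

$$|S(y,\pm2\delta)-F(y)|\le3\delta\qquad\text{for all }y\in G.\tag{7}$$

*Step 3: the network.* Each $\rho_{\tau_i}$ has the form $\chi(\langle a,\cdot\rangle)$, with $\chi$ an increasing bijection of $\mathbb R$. For large $\lambda$, the unit $\nu_i(x)=\sigma(\lambda(\langle a,x\rangle-\chi^{-1}(0)))$ is within $\delta$ of $1$ where $\rho_{\tau_i}\ge\delta$, and within $\delta$ of $0$ where $\rho_{\tau_i}\le-\delta$. Let $R=\frac1n\sum_i\nu_i$.

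Given $x\in X$, choose $y\in G$ with $\|x-y\|\le\delta$. If $\rho_{\tau_i}(y)\ge2\delta$, then $|\nu_i(x)-1|\le\delta$. If $\rho_{\tau_i}(y)<-2\delta$, then $|\nu_i(x)|\le\delta$. By (7), the remaining indices form a fraction $S(y,-2\delta)-S(y,2\delta)\le6\delta$ of the total. Hence

$$|R(x)-S(y,2\delta)|\le\delta+6\delta\sup|\sigma|.$$

Using (7) and $|F(x)-F(y)|\le\delta$, we get $|R(x)-F(x)|\le(5+6\sup|\sigma|)\delta$. Enlarging $C$ covers the finitely many remaining values of $n$. □

The main result now follows.

**Theorem 4.2** *Suppose that Assumptions 3.1 and 3.2 hold with $s\ge\lfloor\frac d2+3\rfloor$, and fix any sigmoidal $\sigma$. There is $C>0$ with the following properties.*

*(a) For every stage $t$, component $j$, and $n\ge1$, some network $R$ with $n$ units satisfies*

$$\|g_{t,j}^\circ-R\|_{\sup(X_t)}\le\frac C{\sqrt n}.\tag{8}$$

*(b) For any positive integers $n_{t,j}$, there are admissible control functions $\tilde g_t$, whose components $\tilde g_{t,j}$ are networks with $n_{t,j}$ units, such that for every $t$*

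$$\|J_t^\circ-\tilde J_t\|_{\sup(X_t)}\le C\sum_{k=t}^{N-1}\sum_{j=1}^m\frac1{n_{k,j}}.\tag{9}$$

**Proof.** Since $s-1\ge\lfloor d/2\rfloor+2$, part (a) follows from Theorems 3.1 and 4.1.

For (b), fix $t$ and let $R$ be the vector of networks from (a), with $n_{t,j}$ units in component $j$. Its error $\varepsilon=\|R-g_t^\circ\|_{\sup(X_t)}$ satisfies $\varepsilon^2\le C^2\sum_j1/n_{t,j}$. If $\varepsilon=0$, take $\tilde g_t=R$. Otherwise, fix a closed ball in $U_t$ with center $u_*$ and radius $r_*>0$, and set

$$\tilde g_t=\frac{r_*R+\varepsilon u_*}{r_*+\varepsilon}=\frac{r_*}{r_*+\varepsilon}\,g_t^\circ+\frac{\varepsilon}{r_*+\varepsilon}\Big(u_*+r_*\frac{R-g_t^\circ}{\varepsilon}\Big).$$

The first expression shows that the numbers of units are unchanged. The second is a convex combination of points of $U_t$. It shows that $\tilde g_t$ is admissible and within $\varepsilon\operatorname{diam}(U_t)/r_*$ of $g_t^\circ$. Now apply (4) and enlarge $C$. □

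The bounds in [10, Theorems 4.2 and 4.3] are

$$\|g_{t,j}^\circ-R\|_{\sup(X_t)}\le\frac{120\,d\,C_{t,j}}{\sqrt n},\tag{10}$$

$$\|J_t^\circ-\tilde J_t\|_{\sup(X_t)}\le120\,d\sum_{k=t}^{N-1}\Psi_k\Big(\sum_{j=1}^m\frac{C_{k,j}^2}{n_{k,j}}\Big)^{1/2}.\tag{11}$$

There, the $C_{k,j}$ are unspecified constants independent of the numbers of units. The $\Psi_k$ are polynomials in the Lipschitz constants of the data and of the optimal controls, and satisfy $\Psi_k\ge L_{h_k}>0$. Since $\sum_j1/n_{k,j}\le\sqrt m\,(\sum_j1/n_{k,j})^{1/2}$, our bounds (8) and (9) imply (10) and (11) with

$$C_{k,j}=\frac C{120\,d}\max\Big\{1,\frac{\sqrt m}{\Psi_k}\Big\}.$$

The last theorem shows that Assumption 3.2 cannot be omitted. Part (a) is included because it can be checked in a few lines.

**Theorem 4.3** *There are two-stage problems with $m=1$, satisfying Assumption 3.1 for every $s$, of the following kinds.*

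*(a) For $d=1$, a problem in which no constants make (10) hold for $\sigma=\mathbf 1_{[0,\infty)}$.*

*(b) For each $d\ge62$, a problem in which no constants make either (10) or (11) hold, whatever the sigmoidal function. Its optimal controls are unique and of class $\mathcal C^1$, so the $\Psi_k$ are finite.*

## 5 Discussion

The error in [10] occurs in the proof of its Theorem 3.2. The mixed derivative $\nabla^2_{ux}H_t$ contains the term

$$\mathbb E\Big\{\sum_{j=1}^d(\partial_jJ_{t+1}^\circ)(f_t)\,\nabla^2_{ux}f_{t,j}\Big\},$$

which need not vanish for a bilinear system. The term is present in [10, (28)], but is missing from the block matrix [10, (34)] whose positivity is used to prove that $J_t^\circ$ is convex. In the example of Theorem 3.3, $J_1^\circ$ is strictly concave in its first coordinate.

Assumption 3.2 is a derivative-free way of requiring that the matrices $\nabla^2_{uu}H_t(x,g_t^\circ(x))$ be invertible, which the argument of [10] also needs. Once it is assumed, our proof uses neither bilinearity nor convexity of the costs. Theorem 4.2 therefore holds without items (iii) and (v) of Assumption 3.1.

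By (9), a loss of at most $\varepsilon$ is achieved with $O(\varepsilon^{-1})$ units per component, whereas (11) gives $O(\varepsilon^{-2})$. The exponent does not depend on $d$. The constant depends on the problem, and its growth with $d$ is estimated neither here nor in [10].

## Appendix

**Proof of Theorem 3.1.** We argue backward from $J_N^\circ=h_N$. Suppose that $J_{t+1}^\circ$ is of class $\mathcal C^s$. Since $\Xi_t$ is compact, differentiation under the expectation shows that $H_t$ is of class $\mathcal C^s$; fix an extension to the whole space. For $x\in\operatorname{int}(X_t)$, the minimizer $g_t^\circ(x)$ is interior, so (3) gives

$$\nabla_uH_t(x,g_t^\circ(x))=0,\qquad\nabla^2_{uu}H_t(x,g_t^\circ(x))\succeq2\mu I.\tag{12}$$

By continuity, (12) holds on all of $X_t$.

Near any point of $X_t$, the implicit function theorem gives a $\mathcal C^{s-1}$ solution $\gamma$ of $\nabla_uH_t(x,\gamma(x))=0$, defined on an open subset of $\mathbb R^d$. By local uniqueness and the continuity of $g_t^\circ$, it agrees with $g_t^\circ$ on $X_t$ near that point. The function $H_t(x,\gamma(x))$ then extends $J_t^\circ$ locally, and its gradient $(\nabla_xH_t)(x,\gamma(x))$ is of class $\mathcal C^{s-1}$. Thus $g_t^\circ\in\mathcal C^{s-1}(X_t)$ and $J_t^\circ\in\mathcal C^s(X_t)$, completing the induction.

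Subtracting (2) from (1) gives

$$(\tilde J_t-J_t^\circ)(x)=\big[H_t(x,\tilde g_t(x))-H_t(x,g_t^\circ(x))\big]+\mathbb E\big\{(\tilde J_{t+1}-J_{t+1}^\circ)(f_t(x,\tilde g_t(x),\xi_t))\big\}.$$

The bracket is nonnegative. By (12) and Taylor's formula on the convex set $U_t$, it is at most $K\|\tilde g_t(x)-g_t^\circ(x)\|^2$, where $2K$ bounds the operator norm of $\nabla^2_{uu}H_t$ on $X_t\times U_t$ for all $t$. Iterating and using $\tilde J_N=J_N^\circ$ proves (4). □

**Proof of Theorem 3.2.** (a) The function $J_N^\circ=h_N$ is also convex. Since $f_t$ is affine in $u$, each $H_t(x,\cdot)$ is $\alpha_t$-strongly convex. Hence (3) holds with $\mu=\frac12\min_t\alpha_t$.

(b) By (2) and backward induction, $J_t^\circ$ is $\Lambda_t$-Lipschitz. Let $t\ge1$ and suppose that $J_{t+1}^\circ$ is convex. Fix $\xi$ and omit it from the notation. For $z=(x,u)$ and $z'=(x',u')$ with midpoint $\bar z$,

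$$f_t(\bar z)-\tfrac12\big(f_t(z)+f_t(z')\big)=-\tfrac14\big(A_t(x)-A_t(x')\big)(u-u').$$

This vector has norm at most $\beta_t\|z-z'\|^2/8$. So the value of $J_{t+1}^\circ\circ f_t$ at $\bar z$ exceeds the average of its values at $z,z'$ by at most $\beta_t\Lambda_{t+1}\|z-z'\|^2/8$. By hypothesis, $h_t(\bar z)$ lies below the corresponding average by at least that amount.

Thus the continuous function $H_t$ is midpoint convex, hence convex. Its partial minimum $J_t^\circ$ is convex as well. By induction, (a) applies. □

**Proof of Theorem 3.3.** Write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$. Let $\xi_0,\xi_1$ be uniform on $[0,1]$; the data will not depend on them. Take $U_1=[-1,1]$ and

$$f_0(x,u)=(u,z),\qquad f_1(x,u)=(yu,z).$$

These maps have the form required in Assumption 3.1 (v), and $X_1=X_2=[-\frac12,\frac12]\times[-1,1]^{d-1}$. Choose the strongly convex costs

$$h_1(x,u)=u^2+\tfrac1{10}\|x\|^2,\qquad h_2(x)=(y-1)^2+\|z\|^2.$$

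Minimizing $u^2+(yu-1)^2$ gives the unique optimal control $g_1^\circ(x)=y/(1+y^2)$, which is interior, and

$$J_1^\circ(x)=\psi(y)+\tfrac{11}{10}\|z\|^2,\qquad\psi(y):=\frac1{1+y^2}+\frac{y^2}{10}.$$

For $|y|\le\frac12$,

$$\psi''(y)=\frac{6y^2-2}{(1+y^2)^3}+\frac15\le-\frac{32}{125}+\frac15<0.$$

Consequently, for small $\kappa>0$, the smooth cost

$$h_0(x,u)=\|x\|^2-\psi(u)+\kappa\,\varphi(x,u)$$

is jointly strongly convex on $X_0\times U_0$. The two occurrences of $\psi$ cancel in $H_0$, leaving

$$H_0(x,u)=\|x\|^2+\tfrac{11}{10}\|z\|^2+\kappa\,\varphi(x,u).$$

The unique minimizer is $g(x)$, which is continuous and interior. So Assumption 3.1 holds for every $s$. Finally, $\tilde J_1\ge J_1^\circ$ gives $\tilde J_0(x)\ge H_0(x,\tilde g_0(x))$, which is (5). □

The proof of Theorem 4.3 (b) uses the fact that sums of ridge functions approximate radial functions essentially no better than polynomials do. A comparison of this kind is due to Konovalov, Leviatan, and Maiorov [16], and a related Fourier argument appears in [7]. We include a proof of the version needed here.

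**Lemma 5.1** *Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, and let $g\in L^2(B)$ be radial. Let $k\ge1$ and $D=\binom{k+d-1}{d-1}$. Suppose that $R(x)=\sum_{i=1}^nr_i(\langle a_i,x\rangle)$, where the $r_i$ are bounded Borel functions and $n\le D/2$. Then some univariate polynomial $q$ of degree less than $k$ satisfies*

$$\big\|g-q(\|\cdot\|^2)\big\|_{L^2(B)}\le\sqrt6\,\|g-R\|_{L^2(B)}.$$

**Proof.** We first construct a homogeneous polynomial $P$ of degree $2k$ with

$$P(a_i)=0\ \text{ for all }i,\qquad\textstyle\int P=1,\qquad\int P^2\le6,\tag{13}$$

where the integrals refer to the uniform probability measure on the unit sphere.

The real homogeneous polynomials of degree $k$ form a space of dimension $D$. Those vanishing at every $a_i$ form a subspace of dimension $\ell\ge D/2$. Choose a basis $Y_1,\dots,Y_D$, orthonormal on the sphere, whose first $\ell$ elements span this subspace. The sum $\sum_{j\le D}Y_j^2$ does not depend on the orthonormal basis. It is therefore rotation invariant, and equals $D$ on the sphere.

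Let $Y=\sum_{j\le\ell}\pm Y_j$, with independent fair signs. Then $\int Y^2=\ell$ and

$$\textstyle\mathbb E\int Y^4\le3\int\big(\sum_{j\le\ell}Y_j^2\big)^2\le3D\ell\le6\ell^2.$$

So $P=Y^2/\ell$ satisfies (13) for some choice of signs.

Next, let $q(\|x\|^2)$ be the orthogonal projection of $g$ onto the span of $\|x\|^{2j}$, $0\le j<k$, in $L^2(B)$. Put $w=g-q(\|\cdot\|^2)$, and extend $g$ and $w$ by zero outside $B$. Since $w$ is radial and compactly supported, its Fourier transform is an entire function of $\zeta\cdot\zeta=\sum_j\zeta_j^2$. The $j$-th Taylor coefficient of that function is a multiple of $\int w\|x\|^{2j}dx$, which vanishes for $j<k$. Hence

$$\hat w(\zeta)=(\zeta\cdot\zeta)^k\,W(\zeta\cdot\zeta),\qquad\zeta\in\mathbb C^d,$$

with $W$ entire. Define $v$ by $\hat v(\zeta)=P(\zeta)W(\zeta\cdot\zeta)$. For real $\omega\ne0$, we have $\hat v(\omega)=P(\omega/\|\omega\|)\,\hat w(\omega)$. Since $\hat g$ and $\hat w$ are radial, Plancherel's identity in polar coordinates and (13) give

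$$\|v\|_{L^2}\le\sqrt6\,\|w\|_{L^2},\qquad\int gv\,dx=\int gw\,dx=\|w\|_{L^2}^2.$$

Treating the cases $|\zeta\cdot\zeta|\le1$ and $|\zeta\cdot\zeta|>1$ separately shows that

$$|\hat v(\zeta)|\le C(1+\|\zeta\|)^{2k}e^{\|\operatorname{Im}\zeta\|}.$$

By the Paley–Wiener–Schwartz theorem [13, Theorem 7.3.1], an entire function with this bound is the Fourier transform of a distribution supported in $B$. So $v\in L^2(B)$.

Finally, $\hat v$ vanishes on each line $\mathbb Ra_i$. The image of the measure $v\,dx$ under $x\mapsto\langle a_i,x\rangle$ is therefore zero, and $\int Rv\,dx=0$. Thus

$$\|w\|_{L^2}^2=\int_B(g-R)\,v\,dx\le\sqrt6\,\|g-R\|_{L^2(B)}\|w\|_{L^2}.\qquad\square$$

**Proof of Theorem 4.3.** (a) Apply Theorem 3.3 to $g(x)=\frac14|x|^{1/3}\cos(\pi/x)$, with $g(0)=0$. Consider the points $1/j$ for $j=1,\dots,n+2$. A step unit changes value across at most one of the $n+1$ gaps between them. Hence a network with $n$ such units takes the same value at two consecutive points. At those points, $g$ has opposite signs and modulus at least $\frac14(n+2)^{-1/3}$. The uniform error is at least this number, which contradicts (10).

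(b) Apply Theorem 3.3 with

$$p(x)=\frac{\|x\|^2-\frac12}{2d},\qquad g=|p|^{4/3},\qquad\varphi(x,u)=\big(u^3-p(x)^4\big)^2.$$

The function $g$ is of class $\mathcal C^1$, and $0\le g<\frac12$ on $X_0$. Since $|a^3-b^3|\ge\frac14|a-b|^3$ for real $a,b$, inequality (5) gives

$$\tilde J_0(x)-J_0^\circ(x)\ge\frac\kappa{16}\,|\tilde g_0(x)-g(x)|^6.$$

Thus either (10), or (11) with all $n_{k,j}=n$, would provide networks $R_n$ with $n$ units such that $\|g-R_n\|_{\sup(X_0)}=O(n^{-1/12})$.

For each $k$, apply Lemma 5.1 with $n=\lfloor D/2\rfloor$, which is of order $k^{d-1}$. The constant term of $R_n$ is absorbed into one of its ridge functions. Now pass to the variable $y=\|x\|^2$ on $I=[\frac14,\frac34]$, where the radial weight is bounded below. After rescaling, we obtain polynomials $q_k$ of degree less than $k$ with

$$\big\|\,|y-\tfrac12|^{4/3}-q_k\big\|_{L^2(I)}=O(k^{-(d-1)/12}).$$

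For polynomials of degree at most $k$, the inequalities of Markov and Nikolskii [6, Chapter 4] state that

$$\|q'\|_{\sup(I)}\le C_Ik^2\|q\|_{\sup(I)},\qquad\|q\|_{\sup(I)}\le C_Ik\|q\|_{L^2(I)}.$$

It follows that

$$\|q_{2k}-q_k\|_{\mathcal C^2(I)}=O(k^{5-(d-1)/12}).$$

The exponent is negative for $d\ge62$, so the sequence $q_{2^j}$ converges in $\mathcal C^2(I)$. Its limit must be $|y-\frac12|^{4/3}$, which is not twice differentiable at $\frac12$. This contradiction shows that both (10) and (11) fail. □
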